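# The Price of Keeping Treatments Private in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patient's record in an adaptive experiment consists of a feature, a treatment and an outcome. The usual privacy guarantees for bandits protect the feature and the outcome, but allow later assignments to reveal the treatment. We determine the cost of $(\varepsilon,\delta)$-privacy for all three in the model of Li, Shi and Simchi-Levi (2024), with $n$ patients, $M$ features and treatment effects bounded away from zero. If $\delta=0$, regret is linear for every fixed $\varepsilon$. For small $\varepsilon,\delta>0$ and seasonal arrivals, the minimax regret is $\Theta(\min\{n,M\log(1/\delta)/\varepsilon^2\})$. It is attained by an allocation rule whose only randomness is one biased coin per patient. Under uniform arrivals the features can share most of this cost, and at $\delta=1/n$ the minimax regret falls to $\Theta(M\log n/\varepsilon+\log(2M)\log n/\varepsilon^2)$. In both cases we characterize, up to constants, the Pareto curve between regret and the error in estimating conditional average treatment effects.

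## 1. Introduction

### 1.1 Background

An adaptive clinical trial should treat its participants well and also estimate the conditional average treatment effect (CATE) for each type of patient. Li, Shi and Simchi-Levi (2024) study these two goals under differential privacy. They obtain a product of regret and estimation error of order $M$, with regret as small as $O(M\log n/\varepsilon)$.

Their formulation has an unusual detail. They list treatment status among the sensitive data, and their Definition 1 conditions on a dataset of (feature, action, reward) triples. The definition they build on, due to Shariff and Sheffet (2018), varies only the feature and the reward.

The difference matters. Suppose that patients are randomized in consecutive pairs, one to each arm. This rule ignores all features and outcomes, so it is perfectly private in the usual sense. Yet the second patient's treatment reveals the first patient's. Batched elimination leaks in a similar way, because a long run of one arm identifies the treatment of anyone inside the run.

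Protecting the treatment is harder than protecting another input, since each assignment is both an output of the design and a secret to be kept from later outputs.

***Question 1:** Can an experiment learn to favor the better arm while hiding the treatment that each patient received, and at what cost in regret and accuracy?*

Li et al. also observe that nonstationary arrivals lead them to privatize each feature separately.

***Question 2:** Must the cost be paid once for every feature, and does the order of arrival matter?*

We answer both questions with matching upper and lower bounds. To our knowledge, the cost of protecting treatments has not been studied before.

### 1.2 Problem Formulation

Patient $t\le n$ has a feature $x_t\in[M]$ and potential outcomes $y_t(0),y_t(1)\in[0,1]$. Patients are independent, and the conditional law of $y_t$ depends only on $x_t$. The experimenter sees $x_t$, assigns $a_t\in\{0,1\}$ and observes $r_t=y_t(a_t)$. The *record* is $z_t=(x_t,a_t,r_t)$ and the *history* is $h_t=(z_1,\dots,z_t)$.

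The CATE is $\Delta_j=\mathbb E[y_t(1)-y_t(0)\mid x_t=j]$. Following Li et al., we study effects of constant size: $|\Delta_j|\ge\gamma$ for a known $\gamma\in(0,1/4]$. Constants, including those in asymptotic notation, depend only on $\gamma$. Let $f_j(m)=\sum_{t\le m}\mathbb P(x_t=j)$.

**Assumption 1 (Arrivals).** The horizon $n$ is a multiple of $2M$. We consider two classes of instances.

1. In the *seasonal* class $\mathcal E_{\rm sea}$, we have $f_j(n/2)=n/(2M)$ and $f_j(n)=n/M$ for all $j$.
2. In the *uniform* class $\mathcal E_{\rm uni}\subseteq\mathcal E_{\rm sea}$, every $x_t$ is uniform on $[M]$.

When $n/M\ge\log n$, both classes satisfy the seasonal assumption of Li et al.

A *design* consists of assignment probabilities $\pi_t(a\mid h_{t-1},x_t)$, specified for all histories, and a randomized estimator $\hat\Delta$ computed from $h_n$. An algorithm with internal random state is represented by its conditional probabilities given the history. The regret and error on an instance $\nu$ are
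$$\mathcal R_\nu=\mathbb E\sum_t|\Delta_{x_t}|\,\mathbf 1\{a_t\text{ is the inferior arm}\},\qquad e_\nu=\max_j\mathbb E(\hat\Delta_j-\Delta_j)^2 .$$

A *table* $Y$ lists fixed features and potential outcomes. Write $P(\cdot\mid h_t,Y)$ for the law of $(a_{t+1},\dots,a_n,\hat\Delta)$ when the design continues from $h_t$ on the remaining rows of $Y$.

**Definition 1 (Record privacy).** A design is *$(\varepsilon,\delta)$-record-private* if
$$P(S\mid h_t,Y)\le e^\varepsilon P(S\mid h_t',Y)+\delta$$
for every $t\le n$, all histories $h_t,h_t'$ that differ only in their last record, all tables $Y$ and all events $S$.

Thus an observer who knows the earlier records learns little more about record $t$ from the rest of the trial. Averaging over the past and over $a_t$ shows that record privacy implies joint differential privacy.

**Remark 1.** This is Definition 1 of Li et al. with the recorded treatments treated as given data. We make two additions: the estimator is protected, and future outcomes may depend on the arm. Theorems 1, 2(a) and 3 use neither addition. Under this reading, therefore, no algorithm attains their regret bound uniformly in $\varepsilon$. Our results do not contradict that bound under the weaker definition of Shariff and Sheffet.

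**Technical Difficulties and Our Contribution**

**1. Ruling out every use of correlated noise.** Fresh randomization and advanced composition suggest a cost of $\log(1/\delta)/\varepsilon^2$. Private bandit algorithms normally avoid this cost by batching or by correlating their noise. We prove that no such device works here. The main step is a backward induction on exponential moments of the future assignments. It yields a speed limit for every record-private design (Theorem 2).

**2. Continuing to act on a fixed amount of evidence.** Reusing the initial outcomes at full strength would exhaust the privacy budget. In our first algorithm their weight decays, and the assignments already made carry the evidence forward (Theorem 4).

**3. Sharing the cost among features.** Our second algorithm spends the $\varepsilon^{-2}$ cost on a single signal, namely that the evidence is decisive for all features. Amplifying this signal costs a factor $\log(2M)$, which the speed limit shows to be necessary (Theorems 5 and 6).

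### 1.3 Literature Review

**Adaptive Experiment Design.** The tradeoff between regret and estimation was formulated by Simchi-Levi and Wang (2023) and extended to CATE and privacy by Li et al. (2024), the closest work to ours. The predictability of assignments has been studied since Blackwell and Hodges (1957), who consider guessing the next treatment from earlier ones. Our allocation rules use reinforcement, as do urn designs (Wei and Durham 1978).

**Differentially Private Bandit Learning.** When outcomes are protected and all arms are visible, the privacy cost is $\Theta(\log n/\varepsilon)$ per arm (Shariff and Sheffet 2018, Sajed and Sheffet 2019). Azize et al. (2025) identify the optimal constant for Bernoulli outcomes. Luu (2026) shows that the cost falls if the observer is not shown the patient's own arm. That model does not prevent the arm from being inferred. We show that preventing the inference raises the cost.

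Ou, Avella Medina and Cummings (2024) obtain privacy from the fresh randomization in Thompson sampling. At a constant privacy level and constant gaps, their bounds give regret of order $\sqrt{n\log n}$. Given a lower bound on the gaps, our first algorithm obtains $O(\log n)$ per feature from fresh randomization alone.

**Related Privacy Notions and Tools.** Conditioning on a secret is characteristic of Pufferfish privacy (Kifer and Machanavajjhala 2014). Restrictions on state are known to be costly for answering many queries (Dwork, Naor and Vadhan 2012, Cohen et al. 2026), whereas our lower bounds hold for learning one bit. We borrow three tools:

- composition for bounded-range mechanisms (Cesar and Rogers 2021), in Lemma 2;
- propose-test-release (Dwork and Lei 2009), in Algorithm 2;
- coupling with group privacy (Karwa and Vadhan 2018, Shariff and Sheffet 2018), in Lemma 3.

## 2. A Warm-up: Pure Privacy Forces Linear Regret

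The case $\delta=0$ shows the obstruction in its simplest form.

**Theorem 1.** *For every $\varepsilon\ge0$ and $M\ge1$, every $(\varepsilon,0)$-record-private design has $\mathcal R_\nu\ge ne^{-\varepsilon}/8$ for some $\nu\in\mathcal E_{\rm uni}$.*

The proof splices the past of one trial to the future of another and moves the splice forward one patient at a time. Each move changes one record. The assignment probabilities of any two trials are therefore within $\varepsilon$ in average Kullback–Leibler divergence. The earlier linear lower bound of Shariff and Sheffet relies on a patient's own arm revealing her feature. Theorem 1 holds with a single feature.

## 3. Privacy Is Not Free: A Speed Limit and a Matching Algorithm

We now answer Question 1. For the rest of the paper, except in Theorem 1 and its proof, assume
$$0<\varepsilon\le1/16,\qquad 0<\delta\le\min\{\varepsilon^2,1/n\},$$
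and define
$$L=\log(1/\delta),\qquad w=L/\varepsilon^2,\qquad b=\lfloor w/128\rfloor .$$
These conditions give $b\ge11$, so $b=\Theta(w)$.

**Theorem 2.** *Start an $(\varepsilon,\delta)$-record-private design from any history, and fix the features of the next $N$ patients.*

*(a) Suppose $N\le b$. Take any two sequences of records for these patients, and let $p_t,p_t'$ be the probabilities of arm 1 along them. Then*
$$\frac1N\sum_{t=1}^N|p_t-p_t'|\le8\max\Big\{\varepsilon,\sqrt{32N/w}\Big\}.$$

*(b) For any $N$, let $q(Y)\in[0,1]^N$ be the vector of expected assignments on a table $Y$. If $Y$ and $Y'$ differ only in the outcomes of $k$ of these patients, then*
$$\|q(Y)-q(Y')\|_2\le\sqrt2\cdot4^{N/b}\Big(\sqrt L+8k/\sqrt w\Big).$$

By part (a), the design is nearly nonadaptive over any window much shorter than $w$, however strong the evidence is. Part (b) bounds how fast a small signal can be amplified over longer windows. If the features arrive one after another, part (a) applies to each in turn.

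**Theorem 3.** *Every $(\varepsilon,\delta)$-record-private design has $\mathcal R_\nu=\Omega(\min\{n,Mw\})$ for some $\nu\in\mathcal E_{\rm sea}$.*

The following algorithm matches this bound. Write $s=2a-1$ for the sign of an assignment, and $\operatorname{clip}_I$ for projection onto an interval $I$.

> **Algorithm 1: Echo.** Input: an integer $T$. Set $A=10/\gamma$.
>
> Suppose the current patient is the $m$-th of her feature. Number the earlier records of that feature $1,\dots,m-1$.
>
> 1. If $m\le T$, assign by a fair coin.
> 2. If $m>T$, compute
> $$U=\sum_{i\le T}s_i(2r_i-1),\qquad V=\sum_{T<i<m}s_i,\qquad Z=\operatorname{clip}_{[-1,1]}\frac{AU+V}{m},$$
> and assign arm 1 with odds $(m/T)^{2Z}$.
> 3. After patient $n$, release $\hat\Delta_j=(U_j+\operatorname{Lap}(8/\varepsilon))/T$ for each $j$, with independent noises. Here $U_j$ is the sum $U$ for feature $j$, taken over all its records if there are fewer than $T$.

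**Step 1** is a randomized controlled trial. In **Step 2**, the evidence $U$ starts the allocation in the right direction and the earlier assignments $V$ sustain it. One record changes the $m$-th log-odds by $O((1+\log(m/T))/m)$, which is square-summable. **Step 3** is the only place where noise is added.

**Theorem 4.** *There is a constant $C$ such that, for $T\ge Cw$, Echo is $(\varepsilon,\delta)$-record-private and has $\mathcal R_\nu\le2MT$ under arbitrary arrivals. If $\min_jf_j(n)\ge2T$, then also $e_\nu\le3/T$.*

**Corollary 1.** *The minimax regret of $(\varepsilon,\delta)$-record-private designs on $\mathcal E_{\rm sea}$ is*
$$\Theta\Big(\min\Big\{n,\frac{M\log(1/\delta)}{\varepsilon^2}\Big\}\Big).$$

## 4. Paying Once: A Pooled Algorithm for Uniform Arrivals

We turn to Question 2. Theorem 3 shows that under seasonal arrivals each feature pays separately. Under uniform arrivals they can pay together.

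> **Algorithm 2: Pooled Echo.** Input: an integer $T$. Set $B=\lceil2304w\rceil$, $u_k=2^k\lfloor\gamma T/4\rfloor$ and $B_k=B+3u_k$.
>
> 1. Assign the first $MT$ patients by fair coins. Set
> $$U_j=\sum_{t\le MT,\;x_t=j}s_t(2r_t-1),\qquad\hat\sigma_j=\operatorname{sign}U_j,\qquad V_0=\min_j|U_j|,$$
> where $\operatorname{sign}0=1$.
> 2. For $k=1,2,\dots$, until the horizon is reached, let $Z_k=\operatorname{clip}_{[0,1]}(V_{k-1}/u_{k-1}-1)$. For each of the next $B_k$ patients, independently choose $s_t=\hat\sigma_{x_t}$ with odds $(B_k/B)^{2Z_k}$. Let $V_k$ be the sum of $s_t\hat\sigma_{x_t}$ over this batch.
> 3. Release $\hat\Delta_j=(U_j+\operatorname{Lap}(8/\varepsilon))/T$ for each $j$, with independent noises.

**Step 1** selects an arm for each feature without noise and measures how close any selection is to changing. In **Step 2**, if one record could change a selection, then with high probability all coins stay fair and the selections are never used. If all margins are large, the signal $V_k$ doubles from batch to batch.

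**Theorem 5.** *Let $\delta=1/n$. There is a constant $C$ such that, for $C\log n/\varepsilon\le T\le n/M$, Pooled Echo is $(\varepsilon,\delta)$-record-private. On every $\nu\in\mathcal E_{\rm uni}$,*
$$\mathcal R_\nu=O\big(MT+w\log(2+w/T)\big),\qquad e_\nu\le\frac1T+\frac{128}{\varepsilon^2T^2}.$$

The privacy guarantee makes no assumption on arrivals.

## 5. Pareto Optimal Curve

Each algorithm is optimal for its class along the whole curve. Define
$$R_{\rm sea}=\frac{M\log n}{\varepsilon^2},\qquad R_{\rm uni}=\frac{M\log n}{\varepsilon}+\frac{\log(2M)\log n}{\varepsilon^2},\qquad e^*(R)=\frac MR+\Big(\frac{M}{\varepsilon R}\Big)^2 .$$

**Theorem 6.** *Let $\delta=1/n$, $M\le n^{1/4}$ and $n^{-1/4}\le\varepsilon\le1/16$, with $n$ sufficiently large. Let $(\mathcal E,R_0)$ be either $(\mathcal E_{\rm sea},R_{\rm sea})$ or $(\mathcal E_{\rm uni},R_{\rm uni})$. There are constants $c,C>0$ with the following properties.*

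*(i) If an $(\varepsilon,\delta)$-record-private design has worst-case regret $R$ on $\mathcal E$, then $R\ge cR_0$ and its worst-case error is at least $c\,e^*(R)$.*

*(ii) For every $R\in[CR_0,n]$, some such design has regret at most $R$ and error at most $C\,e^*(R)$ throughout $\mathcal E$.*

**Table 1.** Comparison with Li et al. (2024).

| | Bounds stated by Li et al. | Record privacy, seasonal | Record privacy, uniform |
|---|---|---|---|
| Least regret, $\delta=1/n$ | $O(M\log n/\varepsilon)$ | $\Theta(R_{\rm sea})$ | $\Theta(R_{\rm uni})$ |
| Least regret, $\delta=0$, fixed $\varepsilon$ | not treated | $\Theta(n)$ | $\Theta(n)$ |
| Error at regret $R$ | $\Theta(M/R)$ | $\Theta(M/R)$ | $\Theta(e^*(R))$ |

Under seasonal arrivals, the product of regret and error remains $\Theta(M)$, but the curve begins a factor $1/\varepsilon$ later.

Under uniform arrivals, the endpoint $M\log n/\varepsilon$ is recovered exactly when $M/\log(2M)=\Omega(1/\varepsilon)$. If $R_{\rm uni}$ is much smaller than $M/\varepsilon^2$, the curve also has a steeper branch, on which error is proportional to $R^{-2}$.

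The two classes have the same expected feature counts, so the order of arrival alone accounts for the difference. For $M=1/\varepsilon$, the least regrets have orders $\varepsilon^{-3}\log n$ and $\varepsilon^{-2}\log(1/\varepsilon)\log n$.

## 6. Concluding Remarks

Protecting the treatment rules out sublinear regret under pure privacy. Under approximate privacy it imposes a delay of order $\log(1/\delta)/\varepsilon^2$ patients. Features that arrive together can share this delay, while features that arrive in turn cannot.

The results have three limits. Our algorithms use the gap bound $\gamma$, and we have not optimized the constants or their dependence on it. The lower bounds use privacy at every history, including unlikely ones. Finally, the design's only outputs are the assignments and the final estimate. If it could publish interim summaries that the observer is deemed to know already, the lower bounds would not apply. Such summaries may themselves make a treatment predictable, so they give a different guarantee.

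## References

Azize, A., Y. Wu, J. Honda, F. Orabona, S. Ito and D. Basu (2025). Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613.

Blackwell, D. and J. L. Hodges (1957). Design for the control of selection bias. *Annals of Mathematical Statistics* 28.

Cesar, M. and R. Rogers (2021). Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. *ALT*.

Cohen, E., T. Dick, H. Kaplan, R. Kohen, A. Kulesza, K. Nissim and U. Stemmer (2026). Continual differential privacy versus retroactivity. arXiv:2611.39725.

Dwork, C. and J. Lei (2009). Differential privacy and robust statistics. *STOC*.

Dwork, C., M. Naor and S. Vadhan (2012). The privacy of the analyst and the power of the state. *FOCS*.

Karwa, V. and S. Vadhan (2018). Finite sample differentially private confidence intervals. *ITCS*.

Kifer, D. and A. Machanavajjhala (2014). Pufferfish: A framework for mathematical privacy definitions. *ACM Transactions on Database Systems* 39.

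Li, J., K. Shi and D. Simchi-Levi (2024). Privacy preserving adaptive experiment design. arXiv:2401.08224.

Luu, C. Q. (2026). The price of joint differential privacy in bandits. arXiv:2612.44592.

Ou, T., M. Avella Medina and R. Cummings (2024). Thompson sampling itself is differentially private. arXiv:2407.14879.

Sajed, T. and O. Sheffet (2019). An optimal private stochastic-MAB algorithm based on optimal private stopping rule. *ICML*.

Shariff, R. and O. Sheffet (2018). Differentially private contextual linear bandits. *NeurIPS*.

Simchi-Levi, D. and C. Wang (2023). Multi-armed bandit experimental design: Online decision-making and adaptive inference. *AISTATS*.

Wei, L. J. and S. Durham (1978). The randomized play-the-winner rule in medical trials. *Journal of the American Statistical Association* 73.

## 7. Appendix

We repeatedly use Hoeffding's lemma: if $X$ ranges over an interval of length $d$, then $\log\mathbb Ee^{uX}\le u\mathbb EX+u^2d^2/8$.

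For $\sigma\in\{\pm1\}^M$, let $\nu_\sigma$ have Bernoulli outcomes, with mean $1/2+\sigma_j/4$ on arm 1 and $1/2-\sigma_j/4$ on arm 0 for feature $j$. Write $\nu_+$ and $\nu_-$ when all signs agree. On these instances each inferior assignment costs $1/2$.

### 7.1 Proof of Theorem 1

Draw uniform features. Given them, draw independent histories $h_n$ under $\nu_+$ and $h_n'$ under $\nu_-$. Let $Y$ be the table with these features and $y_t(0)=y_t(1)=r_t'$.

Let $\Phi_t$ be the probability under $P(\cdot\mid h_t,Y)$ of the assignments $a_{t+1}',\dots,a_n'$. Applying Definition 1 to $(h_{t-1},z_t')$ and $h_t$ gives
$$\Phi_{t-1}\le e^\varepsilon\,\pi_t(a_t'\mid h_{t-1},x_t)\,\Phi_t .$$
Since $\Phi_n=1$ and $\Phi_0=\prod_t\pi_t(a_t'\mid h_{t-1}',x_t)$, we obtain
$$\sum_t\log\frac{\pi_t(a_t'\mid h_{t-1}',x_t)}{\pi_t(a_t'\mid h_{t-1},x_t)}\le n\varepsilon .$$

Let $p_t,p_t'$ be the probabilities of arm 1 along the two histories. Taking expectations gives $\sum_t\mathbb E\,\mathrm{kl}(p_t',p_t)\le n\varepsilon$. The Bretagnolle–Huber inequality states that $p'+1-p\ge\frac12e^{-\mathrm{kl}(p',p)}$. Together with Jensen's inequality, it gives
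$$\mathcal R_{\nu_+}+\mathcal R_{\nu_-}=\tfrac12\sum_t\mathbb E(1-p_t+p_t')\ge ne^{-\varepsilon}/4.\qquad\blacksquare$$

### 7.2 Proof of Theorem 2

Fix the starting history and a table $Y$, and number the next patients $1,\dots,N$. In this subsection $h_t$ denotes any $t$ further records, whether or not they agree with $Y$. For $\lambda\in\mathbb R^N$, define
$$\Psi_t^\lambda(h_t)=\log\mathbb E\Big[\exp\Big(\sum_{i=t+1}^N\lambda_ia_i\Big)\Bigm|h_t,Y\Big].$$
Then $\Psi_N^\lambda=0$. With $z_t(a)=(x_t,a,y_t(a))$, we have
$$\Psi_{t-1}^\lambda(h)=\log\sum_a\pi_t(a\mid h,x_t)\exp\big(\lambda_ta+\Psi_t^\lambda(h,z_t(a))\big).\tag{1}$$

Call $\lambda$ *stable at $t$* if changing the last record of any $h_t$ changes $\Psi_t^\lambda$ by at most $2\varepsilon$. This condition is vacuous at $t=0$. Put
$$G_t(\lambda)=\sup_{h_t}\big(\Psi_t^{4\lambda}-4\Psi_t^\lambda\big),\qquad F_t(\lambda)=\sup_{h_t}\big(\Psi_t^\lambda+\Psi_t^{-\lambda}\big).$$

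**Lemma 1.** *Let $K\ge1$ be an integer and $\|\lambda\|_2\le4^{1-K}\sqrt{L/32}$. For every $t$ with $\max\{0,N-Kb\}\le t\le N$, the vector $\lambda$ is stable at $t$ and $F_t(\lambda)\le L/4$.*

*Proof.* **Step 1: if $G_t(\lambda)\le L/2$, then $\lambda$ is stable at $t$.** Let $P,P'$ be the laws of $(a_{t+1},\dots,a_N)$ after two histories that differ in the last record. Let $W=\exp(\sum_{i>t}\lambda_ia_i)$. By privacy, the measure $\mu=(P-e^\varepsilon P')_+$ has mass at most $\delta$. Also $\mu\le P$, so Hölder's inequality gives
$$\int W\,d\mu\le\delta^{3/4}(\mathbb E_PW^4)^{1/4}\le\delta^{3/4}e^{L/8}\,\mathbb E_PW=\delta^{5/8}\,\mathbb E_PW .$$
We have $\delta^{5/8}\le\varepsilon^{5/4}\le\varepsilon/2$. Hence
$$e^{-\varepsilon}\,\mathbb E_PW\le(1-\varepsilon/2)\,\mathbb E_PW\le e^\varepsilon\,\mathbb E_{P'}W .$$
Exchanging $P$ and $P'$ proves stability.

**Step 2: stability controls the preceding time.** Suppose $\lambda$ is stable at $t$, and fix $h=h_{t-1}$. The variable $X=\lambda_ta_t+\Psi_t^\lambda(h,z_t(a_t))$ has range at most $d=|\lambda_t|+2\varepsilon$, and $d^2\le2\lambda_t^2+8\varepsilon^2$. By (1), Hoeffding's lemma and Jensen's inequality,
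$$\Psi_{t-1}^{4\lambda}(h)\le G_t(\lambda)+\log\mathbb Ee^{4X}\le G_t(\lambda)+4\Psi_{t-1}^\lambda(h)+2d^2 .$$
Therefore
$$G_{t-1}(\lambda)\le G_t(\lambda)+4\lambda_t^2+16\varepsilon^2.\tag{2}$$
If both $\lambda$ and $-\lambda$ are stable at $t$, apply Hoeffding's lemma to (1) for each and add. The terms $\pm\lambda_t\mathbb Ea_t$ cancel, leaving
$$F_{t-1}(\lambda)\le F_t(\lambda)+\lambda_t^2/2+2\varepsilon^2.\tag{3}$$

**Step 3: rescaling.** For fixed $h_t$, the function $\psi(u)=\Psi_t^{u\lambda}(h_t)$ is convex and $\psi(0)=0$. Thus $\psi(\pm1)\le\psi(\pm4)/4$ and $-\psi(\pm1)\le\psi(\mp1)$. It follows that
$$F_t(\lambda)\le F_t(4\lambda)/4,\qquad G_t(\pm\lambda)\le F_t(4\lambda).\tag{4}$$

**Step 4: induction on $K$.** Let $m=N-(K-1)b$. For $K>1$, the induction hypothesis covers all $t\ge m$, so we may assume $m>0$. We have $F_m(4\lambda)\le L/4$. For $K=1$ this holds because $F_N=0$, and otherwise it is the induction hypothesis for $4\lambda$.

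By (4), $G_m(\pm\lambda)\le L/4$ and $F_m(\lambda)\le L/16$. Now go backward from $m$ for at most $b$ steps, alternating Step 1 and (2). The total increase in each of $G(\pm\lambda)$ is at most
$$4\|\lambda\|_2^2+16\varepsilon^2b\le L/4 .$$
Both therefore stay at most $L/2$, and $\pm\lambda$ are stable throughout. By (3), $F(\lambda)$ stays at most $L/16+L/64+L/64\le L/4$. $\square$

*Proof of part (a).* Take $Y$ to have the given features and all outcomes zero. Let $\theta=\min\{1,\sqrt{L/(32N)}\}$ and $\lambda_t=\theta\operatorname{sign}(p_t-p_t')$. By Lemma 1 with $K=1$, $\lambda$ is stable at all times.

Put $g_t(p)=\log(1-p+pe^{\lambda_t})$. Along the first sequence of records, stability and (1) give
$$\big|\Psi_{t-1}^\lambda(h_{t-1})-\Psi_t^\lambda(h_t)-g_t(p_t)\big|\le2\varepsilon .$$
Summing, $|\Psi_0^\lambda-\sum_tg_t(p_t)|\le2\varepsilon N$. The same holds along the second sequence.

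The derivative of $g_t$ has the sign of $\lambda_t$ and magnitude at least $1-e^{-\theta}\ge\theta/2$. Hence
$$\frac\theta2\sum_t|p_t-p_t'|\le\sum_t\big(g_t(p_t)-g_t(p_t')\big)\le4\varepsilon N,$$
which proves (a).

*Proof of part (b).* Let $K=\lceil N/b\rceil$ and $\|\lambda\|_2=4^{1-K}\sqrt{L/32}$. Lemma 1 then applies at all times and to every table.

Changing the outcomes in row $t$ leaves the function $\Psi_t^\lambda$ unchanged. By stability and (1), it changes $\Psi_{t-1}^\lambda$ by at most $2\varepsilon$ at every history. The recursion (1) does not increase uniform distances, so $\Psi_0^\lambda$ also changes by at most $2\varepsilon$.

We change the $k$ rows one at a time, and use Jensen's inequality in the first and last steps below:
$$\begin{aligned}\langle\lambda,q(Y)\rangle&\le\Psi_0^\lambda(Y)\le\Psi_0^\lambda(Y')+2\varepsilon k\\&\le-\Psi_0^{-\lambda}(Y')+L/4+2\varepsilon k\le\langle\lambda,q(Y')\rangle+L/4+2\varepsilon k .\end{aligned}$$
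Choose $\lambda$ in the direction of $q(Y)-q(Y')$ and use $K-1\le N/b$. $\blacksquare$

### 7.3 Proof of Theorem 3

In each half of the horizon, let the features arrive in $M$ consecutive runs of length $n/(2M)$. Draw $\sigma$ uniformly and use the outcomes of $\nu_\sigma$. Put
$$N=\min\big\{n/(2M),\ \max\{1,\lfloor w/8192\rfloor\}\big\}.$$

The history before the first run of feature $j$ is independent of $\sigma_j$. Condition on it, and generate the next $N$ records once with $\sigma_j=1$ and once with $\sigma_j=-1$. We have $\sum_t|p_t-p_t'|\le N/2$. For $N\ge2$ this follows from Theorem 2(a), and for $N=1$ the two probabilities coincide.

Thus $\sum_t(1-p_t+p_t')\ge N/2$. Averaged over $\sigma_j$, feature $j$ receives at least $N/4$ inferior assignments in expectation. Summing over $j$, the average regret is at least $MN/8$. $\blacksquare$

### 7.4 Proof of Theorem 4

**Lemma 2.** *Let $P,P'$ be laws on a finite sequence of bits, with finite conditional log-odds $\ell_i,\ell_i'$. Suppose that $\sum_i(\ell_i-\ell_i')^2\le1/(4w)$ along every sequence. Then $P(S)\le e^{\varepsilon/2}P'(S)+\delta$ for every $S$.*

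*Proof.* Let $\xi_i$ be the $i$-th increment of $\log(P/P')$. Given the past, its range is $d_i=|\ell_i-\ell_i'|$, and $e^{-\xi_i}$ has mean one under $P$. Hoeffding's lemma first gives $\mathbb E\xi_i\le d_i^2/8$. It then gives $\log\mathbb Ee^{u\xi_i}\le(u+u^2)d_i^2/8$ for $u\ge0$, conditionally on the past.

Let $\rho^2=1/(4w)$. The resulting exponential supermartingale and Markov's inequality give
$$P\Big(\sum_i\xi_i>\rho^2/8+v\Big)\le e^{-2v^2/\rho^2}.$$
For $v=\rho\sqrt{L/2}=\varepsilon/\sqrt8$, the right side is $\delta$ and $\rho^2/8+v\le\varepsilon/2$. $\square$

**Privacy.** Fix the future table and the future assignments. Replacing a record amounts to one deletion and one insertion in the lists of the features. We first compare two lists that differ by one insertion.

A later patient of that feature has some index $m$ in the shorter list and index $m+1$ in the longer. If $m<T$, both log-odds are zero. If $m\ge T$, then $U$ changes by at most 2 and $V$ by at most 1. Replacing the denominator $m$ by $m+1$ changes the clipped ratio by at most $1/m$. Therefore $|Z-Z'|\le(2A+2)/m$, and
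$$|\ell-\ell'|\le2|Z-Z'|\log\frac mT+\frac2m\le(4A+4)\frac{1+\log(m/T)}{m}.$$
The last fraction decreases in $m\ge T$, so
$$\sum_{m\ge T}\frac{(1+\log(m/T))^2}{m^2}\le\frac1{T^2}+\frac1T\int_1^\infty\frac{(1+\log v)^2}{v^2}\,dv\le\frac6T .$$
By the triangle inequality, a replacement gives $\sum(\ell-\ell')^2\le24(4A+4)^2/T$. This is at most $1/(4w)$ for large $C$, so Lemma 2 applies to the assignments.

For fixed assignments, a replacement changes $(U_j)_j$ by at most 4 in $\ell_1$. The density of $\hat\Delta$ therefore changes by a factor of at most $e^{\varepsilon/2}$. Composing the two bounds proves record privacy.

**Regret.** Condition on the features. Fix one that occurs $n_j$ times, and assume by symmetry that $\Delta_j\ge\gamma$. If $n_j\le T$, its regret is at most $T/2$.

Otherwise, the terms of $U$ are independent, lie in $[-1,1]$ and have mean $\Delta_j$. By Hoeffding's inequality, $U\ge\gamma T/2$ except with probability $e^{-\gamma^2T/8}$.

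Generate the later assignments from independent uniform variables $\zeta_m$, giving arm 0 when $\zeta_m$ is below its probability. Define
$$J=\sum_{m>T}\mathbf 1\Big\{\zeta_m<\frac1{1+(m/T)^2}\Big\}.$$
Then $\mathbb EJ\le\pi T/4$, and $\mathbb P(J\ge2T)\le\exp((e-1)\mathbb EJ-2T)\le e^{-T/2}$.

On the event $\{U\ge\gamma T/2,\ J<2T\}$, we claim that $Z=1$ for all $m>T$. If this holds before $m$, then at most $J$ patients after the $T$-th have received arm 0. Hence
$$AU+V\ge5T+(m-1-T)-2J\ge m,$$
which proves the claim by induction.

The regret for this feature is therefore at most
$$T/2+\pi T/4+n_j\big(e^{-\gamma^2T/8}+e^{-T/2}\big).$$
Since $T\ge C\log n$, the sum over features is at most $2MT$.

**Error.** Given $n_j\ge T$, the average $U_j/T$ is unbiased and has variance at most $1/T$. Otherwise its squared error is at most 4. If $f_j(n)\ge2T$, a Chernoff bound gives $\mathbb P(n_j<T)\le e^{-T/4}$. Thus
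$$e_\nu\le\frac1T+4e^{-T/4}+\frac{128}{\varepsilon^2T^2}\le\frac3T.\qquad\blacksquare$$

### 7.5 Proof of Theorem 5

Here $L=\log n$. For large $C$ we have $u_0\ge200L/\varepsilon$, which implies $u_k^2\ge6B_kL$ for all $k$. By Hoeffding's inequality, for each completed batch and each direction,
$$\mathbb P\big(V_k\text{ deviates from its conditional mean by more than }u_k\mid\text{past}\big)\le n^{-3}.\tag{5}$$
There are at most $n$ batches.

**Privacy.** The estimator is handled as in Section 7.4, so it suffices to show that the assignments are $(\varepsilon/2,\delta)$-close. If the changed record lies in Step 1, condition on the remaining assignments of that step, which are fair coins in both runs. There are two cases.

*All signs $\hat\sigma_j$ agree in the two runs.* This is always so if the changed record lies in Step 2. For fixed future assignments, only one statistic $V_{k-1}$ can change, and it changes by at most 2. Only the log-odds in batch $k$ are then affected. With $v=3u_k/B$, each changes by at most $8\log(1+v)/u_k$. Since $(1+v)\log^2(1+v)\le v^2$,
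$$\sum(\ell-\ell')^2\le\frac{64B(1+v)\log^2(1+v)}{u_k^2}\le\frac{576}{B}\le\frac1{4w}.$$
Lemma 2 applies.

*Some sign differs.* Each $U_j$ changes by at most 2, so both runs have $V_0\le2\le u_0$. Each run therefore uses fair coins until some $V_k$ exceeds $u_k$. By (5), each is within total variation $n^{-2}$ of independent fair coins. The two runs are within $2n^{-2}\le\delta$ of each other.

Averaging over the conditioning completes the privacy proof.

**Error.** Under uniform arrivals, $U_j$ is a sum of $MT$ independent terms in $[-1,1]$. It has mean $T\Delta_j$ and variance at most $T$. Adding the variance of the Laplace noise gives the stated bound.

**Regret.** By Bernstein's inequality,
$$\mathbb P\big(|U_j-T\Delta_j|>\gamma T/2\big)\le2e^{-\gamma^2T/12}\le n^{-3}.$$
Outside these events, all signs are correct and $V_0\ge2u_0$, so $Z_1=1$. If $Z_k=1$, the conditional mean of $V_k$ is
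$$B_k\frac{B_k^2-B^2}{B_k^2+B^2}\ge B_k-B=3u_k .$$
By (5), $Z_{k+1}=1$ except with probability $n^{-3}$. All failure events together contribute at most 1 to the regret.

When the signs are correct and $Z_k=1$, batch $k$ has at most $B^2/B_k$ inferior assignments in expectation. Finally,
$$\sum_{k\ge1}\frac{B^2}{B+3\cdot2^ku_0}=O\big(B\log(2+B/u_0)\big)=O\big(w\log(2+w/T)\big).$$
Step 1 adds at most $MT$. $\blacksquare$

### 7.6 Proof of Theorem 6

For part (ii) on $\mathcal E_{\rm sea}$, use Theorem 4 with $T=\lfloor R/(2M)\rfloor$. On $\mathcal E_{\rm uni}$, use Theorem 5 with $T=\lfloor c'R/M\rfloor$ for a small constant $c'$. For large $C$ this $T$ is admissible and $w/T\le M$. The regret is then $O(c'R+w\log(2M))$, which is at most $R$.

Part (i) uses a form of group privacy that counts only observed outcomes.

**Lemma 3.** *Let $Y,Y'$ be tables with the same features. Call time $t$ a discrepancy if $y_t(a_t)\ne y_t'(a_t)$, and let $D$ be the number of discrepancies. For every event $S$ determined by $(a_1,\dots,a_n,\hat\Delta)$ and every integer $k\ge0$,*
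$$P_Y(S,\ D\le k)\le e^{k\varepsilon}\big(P_{Y'}(S)+k\delta\big).$$

*Proof.* Let $Q_i$ be the run that records the outcome from $Y$ at the first $i$ discrepancies and from $Y'$ at all later ones. The runs $Q_i$ and $Q_{i-1}$ agree through the assignment at the $i$-th discrepancy, if there is one. Their histories then differ only in the last record, and both continue on $Y'$.

Conditioning on the common part gives $Q_i(S)\le e^\varepsilon Q_{i-1}(S)+\delta$. The lemma follows because $Q_0=P_{Y'}$ and $Q_k$ agrees with $P_Y$ on $\{D\le k\}$. $\square$

By averaging, the lemma also holds for coupled random tables.

Theorem 3 gives the regret bound on $\mathcal E_{\rm sea}$. All instances below have uniform arrivals and so belong to both classes. Let $N_j$ count the patients of feature $j$ who receive arm 0.

**The regret term $ML/\varepsilon$.** Suppose that $R\le ML/(100\varepsilon)$. Let $\nu$ have Bernoulli means $1/4$ on arm 0 and $1/2$ on arm 1 for every feature. Choose $j$ with $\mathbb E_\nu N_j\le4R/M$. Let $\nu'$ raise the mean of arm 0 to $3/4$ for this feature, and couple the tables so that all other entries agree.

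Put $k=\lceil8R/M\rceil$ and $S=\{N_j\le k\}$. Then $D\le N_j$, $P_\nu(S)\ge1/2$ and $e^{k\varepsilon}\le2n^{0.08}$. For large $n$ we also have $k\le n^{1/4}\log n\le n/(4M)$.

Feature $j$ occurs at least $n/(2M)$ times, except with probability $e^{-n/(8M)}$. When it does, $S$ forces at least $n/(4M)$ inferior assignments under $\nu'$, each costing $1/4$. Hence
$$P_{\nu'}(S)\le16MR/n+e^{-n/(8M)}=O(n^{-1/4}\log n).$$
Lemma 3 now gives $1/2\le O(n^{-0.17}\log n)$, which is false for large $n$.

**The regret term $w\log(2M)$.** Apply the argument of Section 7.3 to the first $\max\{1,\lfloor w/8192\rfloor\}$ patients under $\nu_+$ and $\nu_-$. It gives $R=\Omega(w)$, which suffices when $M$ is at most a constant $M_0$. If $M>\varepsilon^{-3/2}$, then
$$w\log(2M)\le(L/\varepsilon)M^{2/3}\log(2M)=O(ML/\varepsilon),$$
and the preceding bound suffices.

It remains to treat $M_0<M\le\varepsilon^{-3/2}$. Let $N=\lfloor(b/16)\log_4M\rfloor$. Then $N=\Theta(w\log M)$, $N\le n$ and $4^{N/b}\le M^{1/16}$.

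Draw $\sigma$ uniformly, fix $j$, and let $k$ be the number of its arrivals among the first $N$ patients. Since $N/M=\Omega(M^{1/3})$, Chebyshev's inequality gives $N/(2M)\le k\le2N/M$ with probability at least $1/2$ when $M_0$ is large. On this event,
$$L/k=O(\varepsilon^2M)=O(M^{-1/3}),\qquad k/w=O(M^{-1}\log M).$$

Condition on the features. Couple tables $Y,Y'$ for $\sigma_j=1$ and $\sigma_j=-1$ so that only the rows of feature $j$ differ. By the Cauchy–Schwarz inequality and Theorem 2(b),
$$\sum_{t\le N,\;x_t=j}\big(q_t(Y)-q_t(Y')\big)\le k\sqrt2\,M^{1/16}\Big(\sqrt{L/k}+8\sqrt{k/w}\Big)\le\frac k2$$
for large $M_0$. Averaged over $\sigma_j$, these patients receive at least $k/4$ inferior assignments in expectation. Summing over $j$ gives $R\ge N/32$.

**The error.** Let $\nu=\nu_+$ and choose $j$ with $\mathbb E_\nu N_j\le2R/M$. For $0<u\le1/4$, let $\nu'$ raise the mean of arm 0 for feature $j$ from $1/4$ to $1/4+u$. Let $S$ be the event that $\hat\Delta_j$ is closer to $\Delta_j(\nu)$ than to $\Delta_j(\nu')$. If both mean squared errors are below $u^2/16$, Markov's inequality gives
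$$P_\nu(S)>3/4,\qquad P_{\nu'}(S)<1/4.\tag{6}$$
We contradict (6) for two choices of $u$.

First take $u=\min\{1/4,\sqrt{M/R}/10\}$. The divergence between the two experiments is
$$\mathbb E_\nu N_j\cdot\mathrm{kl}(1/4,1/4+u)\le\frac{2R}{M}\cdot\frac{16u^2}{3}<\frac18 .$$
By Pinsker's inequality their total variation distance is below $1/4$, contradicting (6).

Next take $u=\min\{1/4,M/(100\varepsilon R)\}$. Couple the tables so that each affected entry differs with probability $u$, independently across rows. Given $x_t$, the assignment $a_t$ is independent of the coupled outcomes in row $t$. Thus $\mathbb ED=u\,\mathbb E_\nu N_j\le1/(50\varepsilon)$.

For $k=\lfloor1/(5\varepsilon)\rfloor$, we have $\mathbb P(D>k)\le1/10$ and $k\delta\le1/80$. Lemma 3 and (6) would give
$$3/4-1/10\le e^{1/5}(1/4+1/80),$$
which is false.

The worst-case error is therefore at least $u^2/16$ for both choices of $u$. Since $R=\Omega(M/\varepsilon)$, the truncations at $1/4$ affect only constants, and the error is $\Omega(e^*(R))$. $\blacksquare$
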